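# Joins of Balanced Hypergraphs: Counterexamples and a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Carducci's report *Compositions for Balanced Hypergraphs* states that the $i$-join of two balanced hypergraphs is balanced if they have bicolorings that disagree on the joined vertices. **This statement is false for every $i\ge1$, so it cannot be proved at full strength.**

We give counterexamples and a short proof of a corrected theorem: the join is balanced whenever a certain auxiliary hypergraph is. For $i\le2$ it suffices that two slightly enlarged factors be balanced. The corrected hypothesis is also necessary when $i=1$ and each joined vertex has a neighbor, and for every $i$ when each joined vertex lies in two pendant edges. For arbitrary balanced factors, we determine exactly when the join is balanced in terms of its cycles.

## Introduction

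Let $M$ be a zero-one matrix, and consider the packing program

$$\max\ cx\quad\text{subject to}\quad Mx\le \mathbf 1,\quad 0\le x\le \mathbf 1,\quad x\text{ integer}.$$

**Definition** (Berge [1]): $M$ is *balanced* if no square submatrix of odd order has exactly two ones in every row and column.

When $M$ is balanced, the integrality requirement can be dropped without changing the optimal value [1]. Balanced matrices can be recognized in polynomial time by decomposition, as Conforti, Cornuéjols and Rao [5] showed. See [6] for a survey.

An earlier step toward recognition was proposed by Carducci [4], who adapted the graph joins of Bixby [2] and of Cornuéjols and Cunningham [7] to hypergraphs. Theorem 4 of [4] asserts that these joins preserve balancedness under a coloring hypothesis, which is automatic for $i\le2$. We show that the assertion fails for two independent reasons. One appears at $i=1$ and the other at $i=3$. Theorem 1 repairs both, and Theorem 2 shows that there is no third.

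The closest work we know is by Busolini, Durán and Safe [3, Proposition 5.2], who treat the 1-join of clique hypergraphs of graphs. Assuming that each joined vertex has a neighbor, they prove that the join is balanced exactly when both graphs are balanced after the following change: a joined vertex receives a false twin whenever the neighborhood of the opposite one is not a clique. They observe that balancedness of the factors alone does not suffice, so the failure at $i=1$ is already implicit in their work.

Our enlarged factors are the hypergraph form of their twin construction. Their proof applies Berge's bicoloring theorem in three cases, each with subcases. Ours turns a cycle into a closed walk of the same parity. It needs no coloring theorem, and it applies to arbitrary hypergraphs and every $i$.

## Background

A *hypergraph* is a finite set of vertices together with a family of subsets, called edges. Two vertices are *adjacent* if some edge contains both. We write $A+v$ for $A\cup\{v\}$.

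**Definition:** A *strong cycle* of length $q\ge3$ consists of distinct vertices $x_1,\dots,x_q$ and edges $E_1,\dots,E_q$ such that
$$E_k\cap\{x_1,\dots,x_q\}=\{x_k,x_{k+1}\},$$
with indices taken modulo $q$. A hypergraph is *balanced* if it has no odd strong cycle.

This says precisely that its incidence matrix is balanced. Repeated edges and edges with fewer than two vertices do not affect balancedness.

**Definition:** The *subhypergraph generated by* a set $W$ has the edges $E\cap W$. A *bicoloring* is a coloring of the vertices with two colors in which every edge of size at least two receives both colors.

Let $G(H,W)$ be the graph on $W$ whose edges are those sets $E\cap W$, for $E$ an edge of $H$, that have exactly two elements.

**Lemma 1:** $H$ is balanced if and only if $G(H,W)$ is bipartite for every $W$.

**Proof:** Every cycle of $G(H,W)$ gives a strong cycle of $H$ of the same length. Every strong cycle with vertex set $W$ gives a cycle of $G(H,W)$ of the same length. ∎

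## Decompositions

Let $H_1$ and $H_2$ be disjoint hypergraphs. In $H_j$, choose a subset $e_j=\{v_1^j,\dots,v_i^j\}$ of an edge, and call its elements *markers*. Let $U_j$ be the set of other vertices of $H_j$. Throughout, no vertex of $U_j$ is adjacent to two markers. Hence an edge that meets $U_j$ contains at most one marker, and $e_j$ is itself an edge if $i\ge2$.

The *link* of a marker is the set
$$L_h^j=\{E\cap U_j : E\text{ is an edge of }H_j,\ v_h^j\in E\}.$$
For each nonempty $A\in L_h^j$, the set $A+v_h^j$ is an edge of $H_j$.

**Definition** (Carducci [4]): The *$i$-join* $H=H_1*H_2$ has vertex set $U_1\cup U_2$ and two kinds of edges:

- the *old* edges, which are the edges of $H_1$ and $H_2$ containing no marker;
- the *new* edges $A\cup B$, where $A\in L_h^1$ and $B\in L_h^2$. Such an edge has *type* $h$.

One could also read [4] as discarding the edges inside $e_1$ and $e_2$ before pairing, which removes $\emptyset$ from the links. Everything below holds under either reading.

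**Claim** ([4, Theorem 4]): If $H_1$ and $H_2$ are balanced and have bicolorings with $c(v_h^1)\ne c(v_h^2)$ for all $h$, then $H$ is balanced.

**Proposition 1:** The Claim is false for every $i\ge1$.

**Proof:** For $i=1$, take markers $v$ and $w$ and the edges
$$H_1:\ \{p,a,v\},\ \{a,v,b\},\ \{v,b,q\};\qquad\qquad H_2:\ \{x,w\},\ \{w,y\}.$$

A strong cycle of $H_1$ would use all three edges. It would therefore need a vertex in the first and third edges but not the second, and there is none. So $H_1$ is balanced, and so is $H_2$, which has only two edges. Coloring $v,x,y$ red and all other vertices blue satisfies the coloring hypothesis.

The join contains the edges $\{p,a,x\}$, $\{b,q,x\}$ and $\{a,b,y\}$. They meet $\{a,b,x\}$ in
$$\{a,x\},\qquad\{b,x\},\qquad\{a,b\}.$$
This is a strong cycle of length three, so the join is not balanced.

For $i\ge2$, take $i$ disjoint copies of each hypergraph. Add the edge $e_1$ consisting of the copies of $v$, and the edge $e_2$ consisting of the copies of $w$. These two edges lie on no cycle, so the factors remain balanced. On each side, color the first copy as above and the other copies with the colors reversed. All hypotheses hold, and the join contains the same triangle. ∎

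For $i=1$, this join is the clique hypergraph of one of Prisner's four obstructions to the hereditary clique-Helly property [8].

The example locates one gap in [4]. The proof there finds the two colors of a new edge in its two halves, and then repeats the argument in every subhypergraph. But in a subhypergraph one half may be empty. Here, deleting $y$ shrinks $\{w,y\}$ to the marker alone, and nothing then makes $a$ and $b$ differ in color.

A second gap is that the coloring hypothesis need not pass to subhypergraphs.

**Example:** Let $i=3$, with markers $v_1,v_2,v_3$ and $w_1,w_2,w_3$, and take
$$H_1:\ \{v_1,v_2,v_3\},\ \{v_1,a_1\},\ \{a_1,a_2,t\},\ \{a_2,v_2\},\ \{v_3,z\};$$
$$H_2:\ \{w_1,w_2,w_3\},\ \text{and }\{w_k,x_k\},\ \{x_k,y_k\},\ \{y_k,w_3\}\ \text{ for }k=1,2.$$

The only cycle of $H_1$ has length four. The cycles of $H_2$ have lengths four, four and seven, and the last is not strong because it contains all three markers. So both factors are balanced. Coloring $v_1,v_2,t,z,w_3,x_1,x_2$ red and the other vertices blue satisfies the coloring hypothesis. Yet $a_1,x_1,y_1,z,y_2,x_2,a_2$ is a strong cycle of length seven in the join.

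We now repair both gaps.

**Definition:** Obtain $H_j^+$ from $H_j$ by adding the members of $L_h^j$ as edges, for every $h$ whose opposite link $L_h^{3-j}$ has at least two members. Let $N$ be the hypergraph on all vertices of $H_1$ and $H_2$ whose edges are

- the edges of $H_1^+$ and $H_2^+$ that are not contained in $e_1$ or $e_2$, and
- the $i$ pairs $\{v_h^1,v_h^2\}$.

**Theorem 1:** If $N$ is balanced, then $H=H_1*H_2$ is balanced. In particular, $H$ is balanced in each of the following cases.

(a) For every vertex set $W$, the subhypergraphs of $H_1^+$ and $H_2^+$ generated by $W$ have bicolorings with $c(v_h^1)\ne c(v_h^2)$ whenever both of these markers lie in $W$.

(b) $i\le2$, and $H_1^+$ and $H_2^+$ are balanced.

Part (a) is the Claim with two changes: the factors are enlarged, and the coloring hypothesis is imposed on all subhypergraphs. Neither change can be omitted. The first counterexample has only one pair of markers, so the second change alone does not exclude it. In the second counterexample the enlargement adds only edges of size at most one, so the first change alone does not exclude it.

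Call an edge of a strong cycle of $H$ *crossing* if its two vertices on the cycle lie one in $U_1$ and one in $U_2$. Every crossing edge is new.

**Proof of Theorem 1:** Let $C$ be a strong cycle of $H$ with vertex set $S$. Form $W$ from $S$ by adding $v_h^1$ and $v_h^2$ for every type $h$ that occurs on a crossing edge. By Lemma 1, the graph $G=G(N,W)$ is bipartite. Let $E$ be an edge of $C$, with $E\cap S=\{x,y\}$. We show that $G$ has an odd path from $x$ to $y$.

If $E=A\cup B$ is crossing and has type $h$, say with $x\in A$ and $y\in B$, then the edges $A+v_h^1$, $\{v_h^1,v_h^2\}$ and $B+v_h^2$ of $N$ give the path $x,v_h^1,v_h^2,y$.

Otherwise, say $x,y\in U_1$. Then $xy$ is an edge of $G$. This is clear if $E$ is old, so let $E=A\cup B$ have type $h$. If $v_h^1\notin W$, use the edge $A+v_h^1$ of $N$. If $v_h^1\in W$, then $C$ has a crossing edge $A'\cup B'$ of type $h$. Since $B'$ meets $S$ and $B$ does not, $L_h^2$ has at least two members. So $A$ is an edge of $N$, and we use it.

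These odd paths form a closed walk in a bipartite graph. Their number, which is the length of $C$, is therefore even. This proves the first assertion.

In case (a), the given colorings properly color every graph $G(N,W)$, so $N$ is balanced.

In case (b), fix $W$ and use Lemma 1 to color properly the graphs that $H_1^+$ and $H_2^+$ define on their parts of $W$. If $W$ contains two pairs $\{v_h^1,v_h^2\}$, then $e_1$ and $e_2$ are edges of these graphs, so each receives both colors. Thus, however many pairs $W$ contains, exchanging the colors on one side if necessary gives each pair both colors. Again $N$ is balanced. ∎

The new hypothesis is necessary in two situations. An edge at a marker is *pendant* if it has exactly one other vertex, and that vertex is in $U_j$ and lies in no other edge.

**Proposition 2:** Suppose that $H$ is balanced.

(a) If $i=1$ and each marker has a neighbor, then $H_1^+$ and $H_2^+$ are balanced, and hence so is $N$.

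(b) For any $i$, if every marker lies in two pendant edges, then $N$ is balanced.

**Proof:** (a) Choose $b\in B\in L_1^2$. If $L_1^2$ has at least two members, make the choice so that another member $B'$ avoids $b$. Rename the marker $v_1^1$ as $b$. Every edge of $H_1^+$ of size at least two is now the intersection of $U_1+b$ with an edge of $H$: an old edge comes from itself, $A+b$ comes from $A\cup B$, and an added edge $A$ comes from $A\cup B'$. So $H_1^+$ is balanced, and by symmetry so is $H_2^+$. The proof of Theorem 1(b) shows that $N$ is balanced.

(b) Let $p_h^j$ and $q_h^j$ be the other ends of two pendant edges at $v_h^j$. A strong cycle of $N$ uses none of these vertices and no edge containing one. In such a cycle, rename $v_h^1$ as $p_h^2$ and $v_h^2$ as $p_h^1$. Keep its old edges, and make the replacements
$$A+v_h^j\ \mapsto\ A+p_h^{3-j},\qquad A\ \mapsto\ A+q_h^{3-j},\qquad \{v_h^1,v_h^2\}\ \mapsto\ \{p_h^1,p_h^2\},$$
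where $A\in L_h^j$. The result is a strong cycle of $H$ of the same length, so that length is even. ∎

Theorem 1(b) and Proposition 2(a) together extend the criterion of [3] from clique hypergraphs to all hypergraphs.

Proposition 2(b) shows in what sense Theorem 1 is best possible. The hypotheses of the Claim survive the attachment of pendant edges at the markers. Any hypothesis that shares this property and guarantees a balanced join must imply that $N$ is balanced. To see this, attach two pendant edges at every marker and apply (b), noting that the attachment only enlarges $N$.

Finally, we assume only that the factors are balanced and determine when the conclusion of the Claim holds. For a strong cycle $C$ of $H$, list the types of its crossing edges in cyclic order. Let $t(C)$ be the number of changes of type in this cyclic list, with $t(C)=0$ if the list is empty.

**Theorem 2:** Let $H_1$ and $H_2$ be balanced. Then $H$ is balanced if and only if every strong cycle $C$ of $H$ satisfies both of the following conditions.

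(i) No type occurs on both a crossing and a noncrossing edge of $C$.

(ii) $t(C)$ is even.

Condition (ii) is automatic for $i\le2$. The triangle in Proposition 1 violates (i), and the cycle of length seven in the Example violates (ii).

The proof uses two standard devices: closing a path through markers, as in the theory of graph joins [7], and the parity count for an odd wheel (Truemper [9]; see also [6]).

**Proof of Theorem 2:** We first show that if $C$ satisfies (i), then its length is congruent to $t(C)$ modulo 2.

If $C$ has no crossing edge, it gives a strong cycle of $H_1$ or $H_2$, so its length is even. Otherwise $C$ has an even number $m>0$ of crossing edges, and removing them leaves $m$ paths, possibly single vertices. Let $P$ be one of these paths. Say that it has $k$ vertices, lies in $U_j$, and runs between crossing edges of types $g$ and $h$. Put $W=V(P)\cup\{v_g^j,v_h^j\}$.

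By (i), no edge of $P$ has type $g$ or $h$. Hence $v_g^j,P,v_h^j$ is a walk of length $k+1$ in the bipartite graph $G(H_j,W)$. If $g=h$, this walk is closed, so $k$ is odd. If $g\ne h$, its ends are adjacent through $e_j$, so $k$ is even. Exactly $m-t(C)$ of the paths therefore have an odd number of vertices, and the congruence follows.

Thus (i) and (ii) imply that $H$ is balanced.

Conversely, let $H$ be balanced, and let $C$ be a strong cycle with vertex set $S$. By the congruence, it suffices to prove (i). Suppose that a crossing edge $A\cup B$ and a noncrossing edge $A'\cup B'$ of $C$ have the same type. By symmetry, assume $|A'\cap S|=2$.

The edge $F=A'\cup B$ of $H$ meets $S$ in exactly three vertices, which cut $C$ into three arcs. For each arc $Q$, the edge $F$ makes the ends of $Q$ adjacent in the bipartite graph $G(H,V(Q))$. So all three arcs have odd length. Then $C$ is odd, a contradiction. ∎

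## Conclusion

Theorem 4 of [4] is false as stated, and Theorem 1 replaces it under a stronger hypothesis. To test a 1-join in which both markers have neighbors, one should test $H_1^+$ and $H_2^+$ in place of $H_1$ and $H_2$.

For $i\ge2$, we have proved the hypothesis of Theorem 1 necessary only when each marker lies in two pendant edges. Theorem 2 is exact for all balanced factors and all $i$, but its conditions concern the cycles of the join and not the two factors separately.
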